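\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ym}{\mathbf{y}_{\mathsf{m}}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\KL}{\mathsf{KL}}

\begin{document}

\title{A Short Convergence Proof for Stochastic EM in the Heavy-Tailed AR Model with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Autoregressive (AR) models with Student's $t$ innovations can be fitted to incomplete time series by stochastic approximation expectation maximization (SAEM) driven by a Gibbs sampler. Liu, Kumar, and Palomar showed that the iterates approach the stationary points of the observed data likelihood. Their proof checks eight conditions of a general theorem, which in turn rests on the theory of Markovian stochastic approximation. In this paper, we give a short, self-contained proof. The value attained in the M step, shifted by a running constant, satisfies an exact ascent inequality on every sample path. Its gap to the log-likelihood is asymptotically an average of Kullback--Leibler divergences. The argument needs no Poisson equation, no mixing rate, and no derivative of the M step. It also weakens the assumption that the chain stays in a compact set to a bound on one running moment.
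\end{abstract}

\begin{IEEEkeywords}
AR model, Student's $t$-distribution, missing values, SAEM, Gibbs sampling, almost sure convergence
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ime} series in finance and signal processing often contain both large shocks and gaps. An autoregressive (AR) model with Student's $t$ innovations accommodates the shocks, but its likelihood has no closed form once samples are missing. Liu, Kumar, and Palomar \cite{LKP} proposed to maximize this likelihood by stochastic approximation expectation maximization (SAEM) with a Markov chain Monte Carlo (MCMC) simulation step. Their main result, \cite[Theorem~1]{LKP}, states that if the estimates and the chain remain in compact sets, then with probability 1 the distance from the estimates to the set of stationary points tends to zero.

The proof in \cite{LKP} verifies the hypotheses of a theorem of Kuhn and Lavielle \cite{KL}. They include integrability and differentiability of posterior moments, seven derivatives of the likelihood and of the M step, Lipschitz dependence of the transition kernel on the parameter, and uniform ergodicity. The verification takes an appendix and a supplement, and the convergence argument itself is left to \cite{KL} and its sources.

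In this paper, we prove the theorem directly, without any of these properties. The M step maximizes a function that is affine in the averaged statistics. This alone yields an inequality
\[
v_{k+1}\geq v_k+\gamma_k\bigl(l(\theta_k)-v_k\bigr),
\]
where $l$ is the log-likelihood, $\theta_k$ is the estimate, $\gamma_k$ is the step size, and $v_k$ is a shifted value of the M step. The inequality has neither a noise term nor a Taylor remainder, so there are no errors to sum, and qualitative information about the chain is enough. The outside results we use are textbook ones: convergence of $L^2$-bounded martingales, Kronecker's lemma, weak compactness and disintegration of measures, and Sard's theorem.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:earlier} reviews earlier analyses and the ideas borrowed from them. Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:convergence} states and proves the theorem, with two lemmas proved in the appendices. Section~\ref{sec:conclusions} summarizes.

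\section{Problem Formulation}\label{sec:problem}

Let $y_1,\ldots,y_T$ obey
\[
y_t=\varphi_0+\varphi_1y_{t-1}+\varepsilon_t,\qquad 2\leq t\leq T,
\]
with independent innovations of density
\[
f(x;\sigma,\nu)=\frac{\Gamma(\frac{\nu+1}{2})}{\sigma\sqrt{\nu\pi}\,\Gamma(\frac{\nu}{2})}
\Bigl(1+\frac{x^2}{\nu\sigma^2}\Bigr)^{-\frac{\nu+1}{2}}.
\]
The parameter $\theta=(\varphi_0,\varphi_1,\sigma^2,\nu)$ ranges over $U=\R^2\times(0,\infty)^2$, and we put $U_1=\{\theta\in U:\nu>1\}$. As in \cite{LKP}, the samples $y_1$ and $y_T$ are observed, and any of the others may be missing.\footnote{We leave out the case in which nothing is missing and $y_1=\cdots=y_{T-1}$. There the update of $\varphi_1$ in \cite{LKP} is $0/0$, so the algorithm is undefined.} The observed values are fixed throughout, and $\ym$ is the vector of missing ones. With the residuals $e_t=y_t-\varphi_0-\varphi_1y_{t-1}$, the observed data log-likelihood is
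\begin{equation}\label{eq:l}
l(\theta)=\log\int\prod_{t=2}^{T}f(e_t;\sigma,\nu)\dd\ym .
\end{equation}
The following lemma contains all the regularity of $l$ that we need.

\begin{lem}\label{lem:l}
The function $l$ is finite on $U$ and continuously differentiable on $U_1$. Its set of critical values, $\{l(\theta):\theta\in U_1,\ \nabla l(\theta)=0\}$, has Lebesgue measure zero.
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:l}.
\end{IEEEproof}

\section{Stochastic EM and Its Earlier Analyses}\label{sec:earlier}

Delyon, Lavielle, and Moulines \cite{DLM} introduced SAEM and treated it as a Robbins--Monro recursion on the sufficient statistics. Their Lyapunov function is the log-likelihood composed with the M step. They differentiate it along the mean field and control its critical values by Sard's theorem. Kuhn and Lavielle \cite{KL} allowed MCMC samples by adding the Poisson equation technique of \cite{BMP}. Unbounded chains were handled in \cite{AMP,AKT} through drift conditions and reinitializations. The more recent analyses \cite{KMMW,GKDG} give finite-time bounds, again using a smooth Lyapunov function and regular solutions of the Poisson equation.

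Our argument draws on different sources. The quantity $v_k$ is a sampled analogue of the free energy of Neal and Hinton \cite{NH}. The closest earlier argument is Mairal's analysis of stochastic majorization-minimization \cite[Proposition~3.3]{Mairal}, extended to Markovian data by Lyu \cite{Lyu}. Mairal tracks the optimal value of an averaged surrogate by the same one-step comparison, and uses the slow motion of the iterates to make the surrogate gap vanish. There, each surrogate bounds a sampled loss. Here, the sampled surrogates bound $l$ only on average, and the sampling law depends on the iterates. We deal with this by the occupation measure method of Kushner and Shwartz \cite{KS} and Borkar \cite{Borkar}, with a moment bound of the kind used in \cite{BR}. The use of Sard's theorem is retained from \cite{DLM}.

\section{SAEM-MCMC for the Student's $t$ AR Model}\label{sec:algorithm}

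The latent variable is $z=(\ym,\boldsymbol{\tau})$, where $\boldsymbol{\tau}=(\tau_2,\ldots,\tau_T)$ has positive entries. Let $\Z$ be the set of all such $z$. The complete data density is
\begin{equation}\label{eq:p}
p(z;\theta)=\prod_{t=2}^{T}
\frac{(\frac{\nu}{2})^{\frac{\nu}{2}}\,\tau_t^{\frac{\nu-1}{2}}}{\Gamma(\frac{\nu}{2})\sqrt{2\pi\sigma^2}}
\exp\Bigl(-\frac{\tau_te_t^2}{2\sigma^2}-\frac{\nu\tau_t}{2}\Bigr).
\end{equation}
Its integral over $\boldsymbol{\tau}$ is the integrand of \eqref{eq:l}, so the posterior density of $z$ is $\pi_\theta(z)=p(z;\theta)e^{-l(\theta)}$.

We arrange the seven sufficient statistics as a scalar and a symmetric $3\times3$ matrix:
\[
S(z)=\sum_{t=2}^{T}\bigl(\log\tau_t-\tau_t,\ \tau_t\mathbf{x}_t\mathbf{x}_t^{\top}\bigr),
\quad \mathbf{x}_t=(1,y_{t-1},y_t)^{\top}.
\]
For such a pair $s=(a,B)$, and with $\beta=(-\varphi_0,-\varphi_1,1)^{\top}$, set
\begin{equation}\label{eq:Q}
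\begin{aligned}
Q(\theta,s)={}&(T-1)\Bigl(\frac{\nu}{2}\log\frac{\nu}{2}-\log\Gamma\Bigl(\frac{\nu}{2}\Bigr)\Bigr)+\frac{\nu a}{2}\\
&-\frac{T-1}{2}\log(2\pi\sigma^2)-\frac{\beta^{\top}B\beta}{2\sigma^2}.
\end{aligned}
\end{equation}
The function $Q$ is smooth in $\theta$ and affine in $s$. Since $\log p(z;\theta)-Q(\theta,S(z))$ does not depend on $\theta$,
\begin{equation}\label{eq:ratio}
\log\frac{\pi_\theta(z)}{\pi_{\theta'}(z)}
=Q(\theta,S(z))-Q(\theta',S(z))-l(\theta)+l(\theta').
\end{equation}

\subsection{E step}

The Gibbs sampler has the transition density
\[
\Pi_\theta(z,z')=\pi_\theta(\boldsymbol{\tau}'\mid\ym)\,\pi_\theta(\ym'\mid\boldsymbol{\tau}').
\]
Both factors can be read off \eqref{eq:p}. The first is a product of gamma densities with shape $(\nu+1)/2$ and rates $(\nu+e_t^2/\sigma^2)/2$. The second is Gaussian, and it is nondegenerate because the affine map $\ym\mapsto(e_2,\ldots,e_T)$ is injective. Hence $\Pi_\theta(z,z')$ is positive and jointly continuous in $(\theta,z,z')$. Each of the two conditional draws preserves $\pi_\theta$, so $\pi_\theta$ is invariant for $\Pi_\theta$.

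The algorithm runs $L$ chains. At iteration $k\geq1$, given the past, it draws $z_{k,j}$ from $\Pi_{\theta_k}(z_{k-1,j},\cdot)$ for $j=1,\ldots,L$. Starting from $s_0=0$, it then sets
\[
S_k=\frac1L\sum_{j=1}^{L}S(z_{k,j}),\qquad s_k=(1-\gamma_k)s_{k-1}+\gamma_kS_k .
\]
We will average other sequences $(x_i)$ in the same way. Define $A_k=A_k[x_i]$, where $i$ is a dummy index, by
\[
A_0=0,\qquad A_k=(1-\gamma_k)A_{k-1}+\gamma_kx_k .
\]
In this notation, $s_k=A_k[S_i]$.

\subsection{M step}

The next estimate is
\[
\theta_{k+1}=\underset{\theta\in U}{\arg\max}\ Q(\theta,s_k).
\]
The explicit updates given in \cite{LKP} will not be needed. So that the process is always defined, put $\theta_{k+1}=\theta_k$ if there is no maximizer. Condition (C2) below excludes such runs.

\section{Convergence}\label{sec:convergence}

Fix a compact set $\Theta\subset U_1$, and let
\[
\mathcal{L}=\{\theta\in\Theta:\nabla l(\theta)=0\}.
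\]
We use one condition on the deterministic step sizes and two conditions on the run.

\begin{itemize}
\item[(C1)] $1\geq\gamma_1\geq\gamma_2\geq\cdots>0$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$.
\item[(C2)] Every M step has a maximizer, and $\theta_k\in\Theta$ for all $k$.
\item[(C3)] For some $r>1$,
\[
\sup_kA_k\Bigl[\frac1L\sum_{j=1}^{L}\|S(z_{i,j})\|^r\Bigr]<\infty .
\]
\end{itemize}

All three follow from the assumptions of \cite{LKP}. The step sizes there are positive and decreasing \cite[Section~III]{LKP}. By condition (SAEM1) of that paper, they satisfy $\gamma_k\leq1$, $\sum\gamma_k=\infty$, and $\sum\gamma_k^{1+\lambda}<\infty$ for some $\lambda\leq1$, which gives (C1). The unconstrained maximizers are assumed to lie in a bounded set on which $\nu>2$ and $\sigma$ is bounded away from zero \cite[Theorem~1 and Appendix~B]{LKP}, which gives (C2).\footnote{If that set is not closed, take $\Theta$ to be its closure. The proof shows that every limit point $\theta^*$ is the maximizer of $Q(\cdot,\int S\pi_{\theta^*}\dd z)$. Thus it lies in the original set under the convention of \cite{LKP} that the set contains the unconstrained maximizers.} Finally, if the chains stay in a compact subset of $\Z$, then $S(z_{k,j})$ is bounded, which gives (C3). The following result therefore contains \cite[Theorem~1]{LKP}.

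\begin{thm}\label{thm:main}
Assume \textup{(C1)}. For almost every run that satisfies \textup{(C2)} and \textup{(C3)}, the sequence $l(\theta_k)$ converges and
\[
\lim_{k\to\infty}d(\theta_k,\mathcal{L})=0,
\]
where $d$ denotes Euclidean distance.
\end{thm}

The only probabilistic ingredient is the next lemma. It says that the estimates move slowly, and that averages along the chains behave like mixtures of posterior expectations.

\begin{lem}\label{lem:avg}
Assume \textup{(C1)}. Almost every run that satisfies \textup{(C2)} and \textup{(C3)} has the following properties.
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there is $\delta>0$ such that $\|\theta_n-\theta_k\|\leq\epsilon$ for all large $k$ and all $n\geq k$ with $\sum_{i=k}^{n-1}\gamma_i\leq\delta$.
\item[(b)] For any sequence of indices $k\to\infty$, there are a subsequence and a probability measure $m$ on $\Theta$ such that, along the subsequence,
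\[
A_k\Bigl[\frac1L\sum_{j}g(\theta_i,z_{i,j})\Bigr]\to\iint g(\theta,z)\pi_\theta(z)\dd z\,m(\mathsf{d}\theta)
\]
for every continuous $g=O(1+\|S(z)\|)$ on $\Theta\times\Z$. The integral converges absolutely.
\end{itemize}
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:avg}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a run as in Lemma~\ref{lem:avg}. Define
\begin{align*}
b_k&=A_k\bigl[l(\theta_i)-Q(\theta_i,S_i)\bigr],\\
v_k&=Q(\theta_k,s_{k-1})+b_{k-1},\\
\Delta_k&=l(\theta_k)-v_k .
\end{align*}

\emph{Step 1: the ascent inequality.} Since $\theta_{k+1}$ maximizes $Q(\cdot,s_k)$ and $Q$ is affine in $s$,
\begin{equation}\label{eq:ascent}
\begin{aligned}
v_{k+1}&\geq Q(\theta_k,s_k)+b_k\\
&=(1-\gamma_k)v_k+\gamma_kl(\theta_k)=v_k+\gamma_k\Delta_k .
\end{aligned}
\end{equation}
Here the term $\gamma_kQ(\theta_k,S_k)$, which carries the new samples, has cancelled.

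\emph{Step 2: the gap is asymptotically a divergence.} We claim that any sequence of indices $k\to\infty$ has a subsequence along which $\theta_k\to\theta^*\in\Theta$ and $\Delta_k\to\Delta^*$, where
\begin{equation}\label{eq:gap}
0\leq\Delta^*<\infty,\qquad \Delta^*=0\ \Longrightarrow\ \theta^*\in\mathcal{L}.
\end{equation}
Choose the subsequence so that $\theta_k$ converges and Lemma~\ref{lem:avg}(b) holds at the indices $k-1$. Taking for $g$ the entries of $S$ gives
\[
s_{k-1}\to s^*=\iint S(z)\pi_\theta(z)\dd z\,m(\mathsf{d}\theta).
\]
Taking $g=l(\theta)-Q(\theta,S(z))$ gives the limit of $b_{k-1}$. By \eqref{eq:ratio}, these limits combine to
\[
\Delta^*=\iint\pi_\theta\log\frac{\pi_\theta}{\pi_{\theta^*}}\dd z\,m(\mathsf{d}\theta)
=\int\KL(\pi_\theta\|\pi_{\theta^*})\,m(\mathsf{d}\theta),
\]
where $\KL$ is the Kullback--Leibler divergence. So $\Delta^*$ is finite and nonnegative.

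If $\Delta^*=0$, then $\pi_\theta=\pi_{\theta^*}$ for $m$-almost every $\theta$, and hence $s^*=\int S\pi_{\theta^*}\dd z$. By \eqref{eq:ratio} again, for all $\theta\in U$,
\[
\bigl(l(\theta)-Q(\theta,s^*)\bigr)-\bigl(l(\theta^*)-Q(\theta^*,s^*)\bigr)=\KL(\pi_{\theta^*}\|\pi_\theta).
\]
Thus $\theta^*$ minimizes $l-Q(\cdot,s^*)$ on the open set $U$. It also maximizes $Q(\cdot,s^*)$ on $U$, because $\theta_k$ maximizes $Q(\cdot,s_{k-1})$. Both functions have zero gradient at $\theta^*$, and so does their sum $l$. This proves \eqref{eq:gap}. In particular, $\Delta_k$ and $v_k$ are bounded, and $\liminf\Delta_k\geq0$.

\emph{Step 3: $v_k$ converges.} If not, Lemma~\ref{lem:l} provides a level $\alpha\notin l(\mathcal{L})$ with $\liminf v_k<\alpha<\limsup v_k$. Infinitely many $k$ then satisfy $v_{k+1}<\alpha\leq v_k$. For these $k$, \eqref{eq:ascent} gives
\[
0\leq v_k-\alpha<-\gamma_k\Delta_k .
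\]
So $\Delta_k<0$ at these indices. As $\liminf\Delta_k\geq0$, along them we have $\Delta_k\to0$, $v_k\to\alpha$, and $l(\theta_k)\to\alpha$. By \eqref{eq:gap}, $\alpha\in l(\mathcal{L})$, a contradiction.

\emph{Step 4: $\Delta_k\to0$.} Fix $\epsilon>0$. By Lemma~\ref{lem:avg}(a), Step~3, and the uniform continuity of $l$ on $\Theta$, there is $\delta>0$ such that, for large $k$,
\[
\Delta_n\geq\Delta_k-\epsilon\quad\text{whenever } n\geq k \text{ and }\sum_{i=k}^{n-1}\gamma_i\leq\delta .
\]
Let $N$ be the largest such $n$, so that $\sum_{n=k}^{N}\gamma_n>\delta$. If $\Delta_k\geq2\epsilon$, summing \eqref{eq:ascent} from $k$ to $N$ gives $v_{N+1}-v_k\geq\epsilon\delta$. By Step~3, this is impossible for large $k$. Hence $\Delta_k\to0$.

It follows that $l(\theta_k)=v_k+\Delta_k$ converges. By \eqref{eq:gap}, every limit point of $(\theta_k)$ lies in $\mathcal{L}$. Since $\Theta$ is compact, $d(\theta_k,\mathcal{L})\to0$.
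\end{IEEEproof}

\begin{rem}
As acknowledged in \cite{LKP}, compactness of the chain is an idealization. While $\theta_k\in\Theta$, each new $\tau_t$ falls below any given $\epsilon>0$ with conditional probability bounded away from zero, so the exact sampler eventually leaves every compact subset of $\Z$. This is why we work under (C3), which permits such excursions.

One may instead enforce compactness by replacing $\Z$ with a compact box, both in the sampler and in the integral $e^{l(\theta)}=\int p(z;\theta)\dd z$. The same proof covers that reading. Condition (C3) is then automatic, and $l$ is $C^\infty$, so Lemma~\ref{lem:l} reduces to Sard's theorem.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

We have derived the convergence theorem of \cite{LKP} from a pathwise ascent inequality and a qualitative averaging lemma. Of the sampler, the proof uses only that its transition density is positive, is continuous, and preserves the posterior. Of the M step, it uses only optimality and uniqueness. As in \cite{LKP}, stability of the run is assumed, here in the weaker form (C2)--(C3), and no rate of convergence is claimed.

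\appendices

\section{Proof for Lemma~\ref{lem:l}}\label{app:l}

The integral in \eqref{eq:l} is a product with one factor $q(\theta)$ for each pair of consecutive observed samples. Let $y_t$ and $y_{t+n+1}$ be such a pair, with $n\geq0$ missing values between them. The residuals $w_i=e_{t+n+1-i}$ satisfy
\[
\sum_{i=0}^{n}\varphi_1^iw_i=c,\qquad c=y_{t+n+1}-\varphi_1^{n+1}y_t-\varphi_0\sum_{i=0}^{n}\varphi_1^i .
\]
Changing variables from the missing values to $w_1,\ldots,w_n$ preserves volume, so
\begin{equation}\label{eq:q}
q(\theta)=\int_{\R^n}f\Bigl(c-\sum_{i=1}^{n}\varphi_1^iw_i;\sigma,\nu\Bigr)\prod_{i=1}^{n}f(w_i;\sigma,\nu)\dd w .
\end{equation}
This is positive and finite, because $f$ is a positive bounded density.

Every partial derivative of $\log f$ in $(x,\sigma,\nu)$ is $O(\log(2+|x|))$, locally uniformly in $(\sigma,\nu)$. Hence, near any $(\sigma,\nu)$ with $\nu>1$, the function $f$ and each of its partial derivatives are $O((1+|x|)^{-2-\eta})$ for some $\eta>0$. The first $\theta$-derivatives of the integrand in \eqref{eq:q} are therefore locally dominated by a multiple of the integrable function $\prod_i(1+|w_i|)^{-1-\eta}$. So $l$ is $C^1$ on $U_1$.

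Where $\varphi_1\neq0$, the substitution $x_i=\varphi_1^iw_i$ gives
\[
q(\theta)=\int_{\R^n}f\Bigl(c-\sum_{i=1}^{n}x_i;\sigma,\nu\Bigr)\prod_{i=1}^{n}f(x_i;|\varphi_1|^i\sigma,\nu)\dd x .
\]
Now the $\theta$-derivatives of every order are locally dominated by multiples of $\prod_i(1+|x_i|)^{-2-\eta}$. Where $\varphi_1=0$, we simply have $q=f(c;\sigma,\nu)$. Thus $l$ is $C^\infty$ on $U_1\cap\{\varphi_1\neq0\}$, and its restriction to $U_1\cap\{\varphi_1=0\}$ is a $C^\infty$ function of the other three parameters.

Sard's theorem \cite{Sard} states that the critical values of a real $C^\infty$ function on an open subset of a Euclidean space form a set of measure zero. Every stationary point of $l$ in $U_1$ is a stationary point of one of the two restrictions, so the lemma follows.\hfill$\blacksquare$

\section{Proof for Lemma~\ref{lem:avg}}\label{app:avg}

\subsection{Limit Measures}

On a run satisfying (C2) and (C3), consider the measures
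\[
\mu_k=A_k\Bigl[\frac1L\sum_{j=1}^{L}\delta_{(\theta_i,\theta_{i+1},z_{i,j})}\Bigr]
\]
on $\Theta\times\Theta\times\Z$, with coordinates $(\theta,\theta',z)$. Their total mass $1-\prod_{i\leq k}(1-\gamma_i)$ tends to 1.

The sets $\{\|S\|\leq C\}$ are compact in $\Z$. Indeed, a bound on $\sum_t(\tau_t-\log\tau_t)$ keeps each $\tau_t$ away from $0$ and $\infty$, and a bound on $\sum_t\tau_ty_t^2$ then bounds $\ym$. By (C3), the measures $\mu_k$ are therefore tight, and $\|S\|$ is uniformly integrable with respect to them. By Prokhorov's theorem, any sequence $k\to\infty$ has a subsequence along which
\begin{equation}\label{eq:weak}
\int g\dd\mu_k\to\int g\dd\mu
\end{equation}
for all continuous $g=O(1+\|S\|)$, where $\mu$ is a probability measure with $\int\|S\|\dd\mu<\infty$. We call such a $\mu$ a limit measure. In particular, $s_k=\int S\dd\mu_k$ is bounded, and each of its limit points has the form $\int S\dd\mu$.

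Let $u$ be continuous with compact support in $U\times\Z$. Then $\Pi u(\theta,z)=\int\Pi_\theta(z,z')u(\theta,z')\dd z'$ is bounded and continuous. Fix $j$, and write $u_i=u(\theta_i,z_{i,j})$ and $\bar u_i=\Pi u(\theta_{i+1},z_{i,j})$. Thus $\bar u_i$ is the conditional expectation of $u_{i+1}$ given the first $i$ iterations. The series
\[
\sum_i\gamma_i(\bar u_i-u_i)=\sum_i\gamma_i(\bar u_i-u_{i+1})+\sum_i\gamma_i(u_{i+1}-u_i)
\]
converges almost surely. The first series on the right is an $L^2$-bounded martingale, since $\sum\gamma_i^2<\infty$. The second converges by Dirichlet's test, since $\gamma_i\downarrow0$ and $u_i$ is bounded.

Convergence of a series $\sum\gamma_ix_i$ implies $A_k[x_i]\to0$. To see this, choose $k_0$ with $\gamma_{k_0}<1$, put $P_k=\prod_{k_0<i\leq k}(1-\gamma_i)\downarrow0$, and apply Kronecker's lemma to
\[
A_k=P_kA_{k_0}+P_k\sum_{k_0<i\leq k}\gamma_ix_i/P_i .
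\]
So $A_k[\bar u_i-u_i]\to0$ almost surely. Discard the exceptional runs for all $j$ and for a countable, uniformly dense family of functions $u$. On the remaining runs, every limit measure satisfies
\begin{equation}\label{eq:balance}
\int u(\theta,z)\dd\mu=\int\Pi u(\theta',z)\dd\mu
\end{equation}
for this family, and hence for all continuous $u$ with compact support. The rest of the proof is deterministic.

\subsection{Proof of (a)}

We first show that $Q(\cdot,s)$ has at most one maximizer when $s=(a,B)=\int S\dd\mu$ for a limit measure $\mu$. By \eqref{eq:balance}, the $z$-marginal of $\mu$ is a mixture of the laws $\Pi_{\theta'}(z,\cdot)$, so it has a density. Thus $y_1,\ldots,y_{T-1}$ are $\mu$-almost surely not all equal, and
\[
\beta^{\top}B\beta=\int\sum_{t=2}^{T}\tau_t(\beta^{\top}\mathbf{x}_t)^2\dd\mu
\]
is a strictly convex function of the two free entries of $\beta$. By \eqref{eq:Q}, at a maximizer the pair $(\varphi_0,\varphi_1)$ minimizes this function, and $\sigma^2$ equals the minimum divided by $T-1$. The value of $\nu$ is also unique, because $Q$ is strictly concave in $\nu$:
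\[
(\log\Gamma)''(x)=\sum_{n\geq0}\frac{1}{(x+n)^2}>\frac1x=(x\log x)'' .
\]

Next, $M_k=A_k[\|S_i\|^r]$ is bounded by some $M$, by (C3) and convexity. Let $h=\sum_{i=k}^{n-1}\gamma_i$. Summing the identity $\gamma_i\|S_i\|^r=M_i-M_{i-1}+\gamma_iM_{i-1}$ gives $\sum_{i=k}^{n-1}\gamma_i\|S_i\|^r\leq M(1+h)$. Since $s_i-s_{i-1}=\gamma_i(S_i-s_{i-1})$, H\"older's inequality yields
\[
\|s_{n-1}-s_{k-1}\|\leq h^{1-1/r}\bigl(M(1+h)\bigr)^{1/r}+h\sup_i\|s_i\| .
\]

If (a) failed, there would be pairs $n\geq k\to\infty$ with $h\to0$ and $\|\theta_n-\theta_k\|>\epsilon$. Along a subsequence, $s_{k-1}$ and $s_{n-1}$ would tend to a common limit $s$, while $\theta_k$ and $\theta_n$ would tend to two distinct maximizers of $Q(\cdot,s)$. This contradicts the uniqueness just shown.

\subsection{Proof of (b)}

By (a), $\theta_{i+1}-\theta_i\to0$. Hence $A_k[\|\theta_{i+1}-\theta_i\|]\to0$, and every limit measure $\mu$ is concentrated on $\{\theta'=\theta\}$. Disintegrate its $(\theta,z)$-marginal as $m(\mathsf{d}\theta)\lambda_\theta(\mathsf{d}z)$. Then \eqref{eq:balance} says that $\lambda_\theta$ is invariant for $\Pi_\theta$ for $m$-almost every $\theta$.

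For such $\theta$, the measure $\lambda_\theta$ has a density. The difference of densities $\rho=\lambda_\theta-\pi_\theta$ satisfies $\int\rho=0$ and
\[
\rho(z')=\int\rho(z)\Pi_\theta(z,z')\dd z .
\]
If $\rho$ were not zero almost everywhere, it would take each sign on a set of positive measure. Positivity of $\Pi_\theta$ would give $|\rho(z')|<\int|\rho(z)|\Pi_\theta(z,z')\dd z$ for almost every $z'$, and integrating would give $\int|\rho|<\int|\rho|$. Therefore $\lambda_\theta=\pi_\theta$, and \eqref{eq:weak} becomes (b).\hfill$\blacksquare$

\end{document}
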